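\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ve}[1]{\mathbf{#1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[A short proof of the vertex bound for THMC]{A short proof of the vertex bound for the toric homogeneous Markov chain model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Haws, Mart\'in del Campo and Yoshida proved that the polytope of the three-state toric homogeneous Markov chain model, without initial parameters and self-loops, has a number of vertices bounded independently of the time. We give a short proof: a vertex is determined by the first state, the last state, and the transition counts truncated at a fixed level. The only tool is Euler's theorem on trails, whose proof is included. The argument applies to any fixed number of states, where boundedness is also known from work of Kuo. A separate count shows that the three-state polytope above has at most $77$ vertices.
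\end{abstract}

\keywords{Time homogeneous Markov chains, lattice polytopes, Eulerian trails}

\maketitle

\section{Introduction}

A Markov chain on the states $[S]=\{1,\ldots,S\}$, observed at times $1,\ldots,T$, produces a word $\ve w=s_1\cdots s_T$. We assume $S\geq2$ and $T\geq 2$. The \emph{toric homogeneous Markov chain} (THMC) model gives this word a probability proportional to
\begin{equation}\label{thmc}
\gamma_{s_1}\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T}.
\end{equation}
Haws, Mart\'in del Campo and Yoshida \cite{HMY} distinguish four versions, and we keep their names:
\begin{enumerate}[(a)]
\item the model \eqref{thmc} with no restriction;
\item the initial parameters $\gamma_i$ are all equal;
\item self-loops, that is, transitions $i\to i$, are forbidden;
\item both restrictions are imposed.
\end{enumerate}
Each version has a design matrix, whose columns are the sufficient statistics of the words. The convex hull of these columns is the \emph{polytope} of the model. The main theorem of \cite{HMY} is the following.

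\begin{thm}[{\cite[Theorem 1.1]{HMY}}]\label{thm:main}
There is a constant $C$ such that, for $S=3$ and every $T$, the polytope of Model \textup{(d)} has at most $C$ vertices.
\end{thm}

The earlier proofs that we know all describe the polytope before counting its vertices. In \cite[Section 5]{HMY}, columns are identified with Eulerian multigraphs, which are split into two-cycles, three-cycles and a remainder. One exchange argument excludes two-cycles of different types, the surviving graphs are classified, and a second exchange argument excludes all but six classes. Haws, Mart\'in del Campo, Takemura and Yoshida \cite{HMTY} later determined all $24$ facets for $T\geq5$, which also implies the theorem. Before either paper, Kuo \cite[Theorem 3.5 and the remark after it]{Kuo} had bounded the number of vertices for any fixed number of states, with self-loops allowed. He rearranges an extremal word into a prefix, a periodic part and a suffix, and then bounds the prefix and the suffix. Forbidding self-loops amounts to passing to a face, so his result covers all four models.

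Our proof needs no description of the vertices. We label a word by its end states and by its transition counts truncated at a level $K$, and show in one step that a vertex is determined by its label. There is no classification of cycles, no normal form for words, and no case distinction on $T$.

That step is a midpoint test which is standard in integer programming; see Berndt, Jansen and Klein \cite[Lemma 2]{BJK}. The underlying principle, that the large coordinates of a vertex of an integer hull cannot support a nonzero kernel vector, appears in algebraic form in Ho\c{s}ten and Maclagan \cite[Corollary 2.12 and Section 4]{HM}. Vertex bounds for integer hulls that are independent of the right-hand side are surveyed by Zolotykh \cite[Section 2]{Zol}. We invoke none of these results. Our contribution is the observation that truncation lets this principle replace the structure theory of \cite{HMY} and \cite{Kuo}.

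Section \ref{sec:notation} fixes notation and recalls Euler's theorem. Section \ref{sec:polytope} proves Theorem \ref{thm:main}, for every fixed $S$ and all four models at once. Section \ref{sec:constant} is a supplement, not needed for that proof, which shows that one may take $C=77$ in Theorem \ref{thm:main}. Section \ref{sec:open} closes with a question.

\section{Notation}\label{sec:notation}

\subsection{Design matrices}
Let $E$ be the set of allowed transitions. It consists of all pairs $ij\in[S]^2$ in Models (a) and (b), and of the pairs with $i\neq j$ in Models (c) and (d). All words are understood to use only transitions from $E$. The \emph{count vector} $\ve x(\ve w)\in\N^E$ of a word $\ve w=s_1\cdots s_T$ records how often each transition occurs. The column of the design matrix indexed by $\ve w$ is $\ve x(\ve w)$ in Models (b) and (d), and $(\ve e_{s_1},\ve x(\ve w))$ in Models (a) and (c). Here $\ve e_1,\ldots,\ve e_S$ are the unit vectors of $\Z^S$.

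For $\ve x\in\Z^E$, let $\supp\ve x=\{ij\in E\mid x_{ij}\neq0\}$, and define the \emph{total} and the \emph{imbalance} of $\ve x$ by
\[
\sigma(\ve x)=\sum_{ij\in E}x_{ij},
\qquad
\partial\ve x=\sum_{ij\in E}x_{ij}(\ve e_i-\ve e_j).
\]
The count vector of a word of length $T$ from $s$ to $t$ has total $T-1$ and imbalance $\ve e_s-\ve e_t$. Hence the count vectors of two words with the same length and the same end states differ by an element of the lattice
\[
L=\{\,\ve z\in\Z^E\mid \sigma(\ve z)=0,\ \partial\ve z=\ve 0\,\}.
\]
This lattice does not depend on $T$.

\subsection{State Graph}
For $\ve x\in\N^E$, let $G(\ve x)$ be the directed multigraph on $[S]$ with $x_{ij}$ edges from $i$ to $j$. A \emph{trail} is a directed walk that repeats no edge. The next lemma is an instance of Euler's theorem on trails. For completeness we include the classical proof, which goes back to Hierholzer \cite{Hie}.

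\begin{lem}\label{lem:euler}
Let $\ve x$ be the count vector of a word of length $T$ from $s$ to $t$. Let $\ve z\in L$ satisfy $|z_{ij}|<x_{ij}$ for all $ij\in\supp\ve z$. Then $\ve x+\ve z$ is also the count vector of a word of length $T$ from $s$ to $t$.
\end{lem}

\begin{proof}
The vector $\ve x+\ve z$ is nonnegative and has the same support, total and imbalance as $\ve x$. In particular, every edge of $G(\ve x+\ve z)$ can be reached from $s$. Take a longest trail from $s$ in this graph, and let $u$ be its last state. The unused edges have imbalance $\ve e_u-\ve e_t$, and none of them leaves $u$. So $u=t$, and the unused edges have imbalance zero.

If some edge is unused then, by reachability, an unused edge leaves a state of the trail. Following unused edges from that state without repetition, we can get stuck only on returning to it. Inserting this detour gives a longer trail, a contradiction. So the trail uses all $T-1$ edges, and its states spell the required word.
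\end{proof}

\section{Polytope Structure}\label{sec:polytope}

Theorem \ref{thm:main} is the case $S=3$, Model (d), of the following statement.

\begin{thm}\label{thm:general}
Fix $S$ and one of Models \textup{(a)--(d)}. The number of vertices of its polytope is bounded by a constant that does not depend on $T$.
\end{thm}

\begin{proof}
The vectors of $L$ have only finitely many different supports. Choose one vector of $L$ with each of these supports, and let $K$ be an integer larger than the absolute values of all their entries. Then $K$ does not depend on $T$. To a word $\ve w=s_1\cdots s_T$ with count vector $\ve x$, attach the \emph{label}
\[
\bigl(s_1,\ s_T,\ (\min\{x_{ij},K\})_{ij\in E}\bigr).
\]
There are at most $S^2(K+1)^{|E|}$ labels. It therefore suffices to show that if the column of $\ve w$ is a vertex, then every word $\ve w'$ of length $T$ with the same label has the same column.

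Let $\ve x'$ be the count vector of $\ve w'$. The end states agree, so $\ve x-\ve x'\in L$. Let $\ve z\in L$ be the chosen vector with the same support as $\ve x-\ve x'$. For $ij$ in this support, $x_{ij}$ and $x'_{ij}$ are different numbers with the same truncation, so
\[
x_{ij}\geq K>|z_{ij}|.
\]
By Lemma \ref{lem:euler}, both $\ve x+\ve z$ and $\ve x-\ve z$ are count vectors of words of length $T$ starting at $s_1$. The column of $\ve w$ is the midpoint of their columns. As it is a vertex, $\ve z=\ve 0$. Hence $\ve x'=\ve x$, and the two words have the same column.
\end{proof}

\begin{rem}
The exchanges used in \cite{HMY}, of one two-cycle for another and of three two-cycles for two three-cycles, are particular vectors of $L$. The proof above never has to find such vectors, or to check that it has enough of them, because a second count vector with the same label supplies the required support.
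\end{rem}

\section{The Constant for Three States}\label{sec:constant}

The constant in Section \ref{sec:polytope} is crude. For $S=3$ and Model (d), the argument of \cite{HMY} leaves six classes of at most $18$ graphs, hence at most $108$ vertices. We lower this to $77$ by a count that is independent of Lemma \ref{lem:euler} and Theorem \ref{thm:general}. Here we do use the decomposition into cycles from \cite[Section 5]{HMY}; see also Nor\'en \cite[Propositions 2.1 and 2.2]{Nor}. We first reprove the part that we need.

Identify cycles and paths with their count vectors. A \emph{triple} $(\ve c,\ve p,\ve d)$ consists of one of the two directed three-cycles $\ve c$, a path $\ve p$ formed by zero, one or two edges of $\ve c$, and one of the three two-cycles $\ve d$. There are $2\cdot7\cdot3=42$ triples. For each of them, consider the vectors
\begin{equation}\label{eq:line}
\ve p+n\ve c+m\ve d,\qquad n,m\in\N,\qquad \sigma(\ve p)+3n+2m=T-1.
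\end{equation}

\begin{lem}\label{lem:lines}
For $S=3$ and Model \textup{(d)}, every vector \eqref{eq:line} is a column, and every vertex of the polytope has the form \eqref{eq:line}.
\end{lem}

\begin{proof}
The vector $\ve p+n\ve c$ counts a walk around $\ve c$. If this walk has at least one edge, it meets $\ve d$, and we insert $m$ copies of $\ve d$ at a common state. Otherwise the vector \eqref{eq:line} is $m\ve d$, which counts an alternating word.

Now take a word whose count vector $\ve x$ is a vertex, and replace subwords $iji$ by $i$ as long as possible. What remains runs around the triangle in one direction. Thus $\ve x=\ve p+n\ve c+\ve d_1+\cdots+\ve d_m$, where the $\ve d_k$ are two-cycles. If $m=0$, we are done. Otherwise $\ve x$ is the average of the columns $\ve p+n\ve c+m\ve d_k$, $1\leq k\leq m$, and so equals each of them.
\end{proof}

\begin{proposition}\label{prop:77}
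For $S=3$ and every $T$, the polytope of Model \textup{(d)} has at most $77$ vertices.
\end{proposition}

\begin{proof}
For $T\leq5$ there are at most $48$ words, so let $N=T-1\geq5$. For a fixed triple, the columns \eqref{eq:line} lie on a line. Only the two extreme ones can be vertices: the one with least $m$ and the one with least $n$. This gives a list of $84$ candidates, counted with repetition.

Suppose that $3\nmid N$. Six pairs $(\ve c,\ve p)$ satisfy $\sigma(\ve p)\equiv N\pmod 3$. For each of them the least $m$ is $0$, and the resulting candidate does not depend on $\ve d$. At most $84-12=72$ points remain.

Suppose that $3\mid N$. There are $72$ candidates with $\ve p\neq\ve 0$, so it suffices to show that those with $\ve p=\ve 0$ include at most five vertices. The ones with least $m$ are the two points $(N/3)\ve c$. If $N$ is even, the ones with least $n$ are the three points $(N/2)\ve d$. If $N$ is odd, they are the points $\ve c+m\ve d$ with $m=(N-3)/2\geq1$, and none of these is a vertex. Indeed, if $\ve q$ is the edge common to $\ve c$ and $\ve d$, then
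\[
\ve c+m\ve d=\tfrac12\bigl(\ve q+(m+1)\ve d\bigr)+\tfrac12\bigl((\ve c-\ve q)+\ve c+(m-1)\ve d\bigr)
\]
is the midpoint of two distinct columns of the form \eqref{eq:line}.
\end{proof}

\begin{rem}
The computation reported in \cite[Table 2]{HMY} gives exactly $77$ vertices for $T=13$. According to that computation, which we have not repeated, the constant in Proposition \ref{prop:77} is best possible.
\end{rem}

\section{Conclusions and Open Problems}\label{sec:open}

The proof of Theorem \ref{thm:general} uses no special property of the set $E$, so it applies to any fixed pattern of forbidden transitions. It says little about the true number of vertices, while the count in Section \ref{sec:constant} is special to the triangle. We leave open how the best constant for Model (d) grows with $S$.

\end{document}
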